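\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\rco}{\rho_{\mathrm{co}}}
\newcommand{\bm}{\mathbf m}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\title{Large Learning Rates Provably Destabilize\\ Linear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global minima of a recurrent network trained on short sequences can agree within the training horizon and differ arbitrarily beyond it. Kamber and Parhi observed that large learning rates select minima with a larger spectral radius and worse length generalization. We prove this phenomenon, from random initialization to convergence, for a dense linear recurrent network trained by gradient descent to predict weakly correlated scalar sequences. At small learning rates, the limit is stable and predicts well at every length. At the edge of stability, gradient descent still converges to a global minimum, but it builds a closed delay line that is absent from the optimal predictor. When the data contain a dependence at a lag $L$ in the second half of the horizon, this loop has length $2L$, and we find its spectral radius as an explicit increasing function of the learning rate. For every horizon, the radius exceeds one on an interval of learning rates, and the prediction error then diverges exponentially. For generic memory and a small i.i.d.\ initialization, we show that a loop as long as the horizon appears, again with a radius that grows with the learning rate.
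\end{abstract}
\textbf{Keywords:} linear recurrent networks, length generalization, edge of stability, implicit bias, spectral radius

\section{Introduction}

A recurrent model spends the same computation on every token, so it can be run on sequences of any length. It is trained on short sequences, however, and often breaks down soon after the training horizon \citep{ruiz}. The training loss cannot tell us when this will happen. A wide linear recurrent neural network (RNN) has global minima that make identical predictions within the horizon and have arbitrary spectra \citep{kp}. The behavior on long sequences is therefore decided by the optimizer.

\citet{kp} found experimentally that the learning rate $\eta$ is decisive. Once gradient descent (GD) enters the edge of stability, a larger $\eta$ leads to a larger spectral radius and eventually to predictions that diverge. They computed the sharpness of every global minimum and conjectured a relation between flatness and spectral radius. That analysis describes the set of minima. It leaves open which minimum GD reaches, and why it should be unstable.

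In this paper, we answer both questions for data with weak memory. For example, consider the source
\[
Y_{k+1}=\eps^{3/2}Y_k+\eps^{5/2}Y_{k-L}+V_{k+1},
\]
with white noise $V$ and small $\eps$. Train a wide linear RNN on the horizon $T=2L$, starting from a random orthogonal recurrent matrix scaled by any gain $g<1$. There is an explicit critical learning rate $\eta_c$. If $\eta$ is a fixed fraction of $\eta_c$, the network converges and stays stable. If $\eta$ is closer to $\eta_c$, it converges to a global minimum with spectral radius
\[
\Big(\frac{\eps^2}{1-\eta/\eta_c}-2\Big)^{1/T}+o(1),
\]
whenever the leading term lies between $g$ and $\sqrt{T/(T-1)}$. This range extends beyond one. The unstable network carries each token around a loop and replays it every $T$ steps, with alternating sign and growing amplitude. The first replay falls just outside the horizon, where the loss cannot see it.

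\subsection{Contributions}
All results concern full-batch GD on all three weight matrices, with one constant learning rate.
\begin{itemize}
\item We show that learning rates bounded away from $\eta_c$ lead to a stable global minimum that predicts well at every length (Theorem~\ref{thm:small}).
\item For a dependence at any lag $L$ with $T/2\le L<T$, we prove convergence at the edge of stability and determine the dominant eigenvalues of the limit as functions of $\eta$ (Theorem~\ref{thm:main}).
\item We deduce that, for every horizon $T\ge2$, changing only the learning rate turns length generalization into exponential divergence (Corollary~\ref{cor}).
\item For every horizon and generic memory, we show that GD from a small i.i.d.\ initialization builds a loop of length $T$, and we determine its radius to leading order (Theorem~\ref{thm:generic}).
\end{itemize}

\subsection{Related Work}

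\paragraph{Extrapolation in Linear RNNs.}
\citet{emami} identified a bias toward short memory in the kernel regime. \citet{ck22,ck23} proved extrapolation under balanced initializations, in analyses where the learning rate plays no selecting role. \citet{schuessler} and \citet{bordelon} studied how gradient flow creates low-rank updates and outlier eigenvalues that fit the target. Our outliers have no counterpart in the target. \citet{bar} showed that a standard initialization can already be unstable, whereas ours is stable. Cyclic recurrent matrices are used by design in reservoir computing \citep{rodan}.

\paragraph{Edge of Stability and Sharpness Reduction.}
\citet{cohen} documented the edge of stability. The idea that oscillation drives GD down the gradient of the sharpness is due to \citet{arora} and \citet{damian}. \citet{macdonald25}, \citet{macdonald26}, and \citet{gan} developed flip-bifurcation analyses and local convergence theorems near a manifold of minima. Our Lemma~\ref{lem:two} is a normal form of this kind, and its use of an invariant line follows \citet{macdonald25}. We prove our own version because we need it uniformly in the width, far from the flattest minima, and for a nearly singular metric. The balancing of input and output weights in our first phase is known from matrix factorization \citep{wang,chen}.

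\paragraph{Learning Rates and Generalization.}
Dynamical stability restricts the minima that GD can reach \citep{wu}. Large steps provably help in some models \citep{ahn} and can hurt sparse recovery \citep{even}. To our knowledge, no earlier work proves that they destabilize a recurrent network.

\section{Notation, Problem Setup, and Preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $e_k$ for the standard basis vectors. A vector $v=(v_k)$ is identified with the polynomial $v(z)=\sum_kv_kz^k$. All limits are taken as a parameter $\eps$ tends to zero and the width $d$ tends to infinity, \emph{with no relation between the two}. The constants in $C$, $O(\cdot)$, and $\lesssim$ do not depend on $\eps$, $d$, or the iteration.

\subsection{Problem Setup}

Fix $T\ge2$. We use the model of \citet{kp} with scalar tokens,
\[
\mathbf z_{k+1}=W_1\mathbf z_k+W_2Y_k,\qquad \hat Y_{k+1}=W_3\mathbf z_{k+1},\qquad \mathbf z_0=0\in\mathbb R^d .
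\]
Its Markov parameters are $M_k=W_3W_1^kW_2$. The training loss is the squared error averaged over $N$ sequences and over the first $T$ predictions. With $M=(M_0,\dots,M_{T-1})$, it equals
\[
\hat{\mathcal L}=\hat{\mathcal L}^*+(M-M^*)^\top\hat\Sigma\,(M-M^*),
\]
where $\hat\Sigma$ is the autocorrelation matrix of the zero-padded history and $M^*$ is the least-squares filter. For unit white noise, the mean of $\hat\Sigma$ is $D=\diag(D_0,\dots,D_{T-1})$ with $D_k=1-k/T$.

\begin{definition}\label{def:weak}
A sequence of training sets has \emph{weak memory with profile} $u=(u_1,\dots,u_{T-1})$ if $\kappa:=M_0^*>0$ satisfies $\kappa\to0$ and $\eps^2/\kappa\to0$, and
\[
M_k^*/\kappa=\eps u_k+o(\eps)\quad(1\le k<T),\qquad \hat\Sigma/\hat\Sigma_{00}=D+o(\eps).
\]
The \emph{critical learning rate} is $\eta_c=1/(2\kappa\hat\Sigma_{00})$.
\end{definition}

Our standing example is the linear dynamical system, in innovation form,
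\begin{equation}\label{source}
Y_{k+1}=\sum_{j=0}^{T-1}a_jY_{k-j}+V_{k+1},\qquad a_0=\eps^{3/2},\quad a_j=\eps^{5/2}u_j ,
\end{equation}
where the $V_k$ are i.i.d.\ standard Gaussian, $Y_0=V_0$, and $Y_k=0$ for $k<0$. Its population statistics are $M^*=a$ and $\hat\Sigma=D+O(\eps^{3/2})$. Sampling errors are of order $N^{-1/2}$, so Definition~\ref{def:weak} holds in probability when $N\ge\eps^{-6}$.

Let $\mathcal E_k$ be the excess of the mean squared error of $\hat Y_{k+1}$ over the Bayes error. The covariance of $(Y_0,\dots,Y_k)$ is $I+o(1)$ in operator norm, uniformly in $k$. Hence, with $a_j=0$ for $j\ge T$,
\begin{equation}\label{risk}
\mathcal E_k=(1+o(1))\sum_{j\le k}(M_j-a_j)^2 .
\end{equation}
In particular, the zero predictor has excess error $(1+o(1))\kappa^2$.

We initialize the entries of $W_2$ and $W_3$ i.i.d.\ uniformly on $[-\sqrt{\kappa/d},\sqrt{\kappa/d}]$. Independently, we draw $W_1$ with a fixed gain $g$ in one of two ways:
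\begin{itemize}
\item[(O)] $W_1=gO$, where $O$ is Haar orthogonal and $0<g<1$;
\item[(U)] the entries of $W_1$ are i.i.d.\ uniform on $[-g/\sqrt d,g/\sqrt d]$, where $0<g<1/2$.
\end{itemize}

\subsection{Preliminaries}

We normalize the parameters as $\theta=(A,b,c)=(W_1,W_2/\sqrt\kappa,W_3^\top/\sqrt\kappa)$ and set
\[
s=\tfrac12(b+c),\quad t=\tfrac12(b-c),\quad m_k=c^\top A^kb,\quad \bm=(m_0,\dots,m_{T-1}).
\]
Let $J$ be the Jacobian of $\bm$, and put $\bm^*=M^*/\kappa$, $\Sigma=\hat\Sigma/\hat\Sigma_{00}$, and $h=\eta/\eta_c$. Then GD is exactly
\begin{equation}\label{gd}
\theta^+=\theta-hGJ^\top\Sigma(\bm-\bm^*),\qquad G=\diag(\kappa I,I,I).
\end{equation}
Let $\Theta=JGJ^\top$, and let $\lambda$ be the largest eigenvalue of $\Sigma\Theta$. At a global minimum, the largest eigenvalue of the Hessian of $\hat{\mathcal L}$, which is the sharpness, equals $\lambda/\eta_c$. As in \citet{kp}, $\rco$ is the largest modulus of a controllable and observable eigenvalue of $A$.

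\begin{definition}
A pair $(A,s)$ is a \emph{ring} of length $n$, radius $r$, and sign $\varsigma=\pm1$ if
\[
A=rR+A',\qquad R=\sum_{k=0}^{n-1}f_{k+1}f_k^\top,
\]
where $f_0=s,f_1,\dots,f_{n-1}$ are orthonormal, $f_n=\varsigma f_0$, and $A'$ acts on their orthogonal complement. We call $\|A'\|$ its \emph{background}. A pair $(\tilde A,s)$ with $\|\tilde A-A\|\le\beta r$ is a \emph{$\beta$-ring}.
\end{definition}

\begin{lemma}\label{lem:spec}
Let $(A,s)$ be a $\beta$-ring with background at most $(1-a)r$, and let $|b-s|,|c-s|\le\beta$. Suppose $\beta$ is small in terms of $a$ and $n$. Then $A$ has $n$ simple, controllable, and observable eigenvalues within $O(\beta r)$ of the roots of $z^n=\varsigma r^n$. Its other eigenvalues have modulus at most $(1-a/2)r$. If $\rco>1$, then $(\sum_{j\le k}m_j^2)^{1/2k}\to\rco$ as $k\to\infty$.
\end{lemma}
\begin{proof}
The resolvent of the exact ring is bounded by the inverse distance to the union of these roots and the disk of radius $(1-a)r$. A Neumann series locates the spectrum of $A$ and shows that the spectral projection at each root changes by $O(\beta)$. Each projection therefore keeps rank one, and the corresponding residue of $c^\top(z-A)^{-1}b$ is $1/n+O(\beta)\ne0$. The last claim follows by inverting the Vandermonde matrix of the $n$ eigenvalues on $n$ consecutive terms $m_j$.
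\end{proof}

\section{Within Training Horizon}

All global minima have the same $m_0,\dots,m_{T-1}$. Their sharpness, however, depends on Markov parameters up to lag $2T-2$. In this section, we make this dependence explicit. As $\eps\to0$, the minima with $b=c$ approach
\[
\cN=\{(A,s): |s|=1,\ s^\top A^ks=0\text{ for }1\le k<T\},
\]
where we identify $(A,s)$ with $\theta=(A,s,s)$. Define
\[
S=\diag(1/D_k)_{k=1}^{T-1}-(m_{i+j})_{i,j=1}^{T-1},\qquad w=S^{-1}u,\qquad F=u^\top S^{-1}u,\qquad \bar r=\sqrt{\frac{T}{T-1}} .
\]
Where $S\succ0$, the \emph{potential} $F=\max_v(2u^\top v-v^\top Sv)$ is a convex function of the $m_k$, and $\partial F/\partial m_k=(w^2)_k$ is the coefficient of $z^k$ in $w(z)^2$.

\begin{lemma}\label{lem:dil}
If $(A,s)\in\cN$ and $\deg v<T$, then $|v(A)s|^2$ and $|v(A)^\top s|^2$ are at most $\sum_k\|A\|^{2k}v_k^2$. Consequently, $S\succeq\diag(1/D_k-\|A\|^{2k})$, which is positive definite if $\|A\|<\bar r$.
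\end{lemma}
\begin{proof}
By the dilation theorem of \citet{nagy}, there is a unitary $U$ on a larger space such that $A^k$ is the compression of $\|A\|^kU^k$ for all $k\ge0$. The vectors $s,Us,\dots,U^{T-1}s$ are orthonormal, which gives the first claim. For the second, use $\sum v_iv_jm_{i+j}=\langle v(A)^\top s,v(A)s\rangle$ and $D_k\le\bar r^{-2k}$.
\end{proof}

Fix $r'<\bar r$ and $c_0>0$. We call $(A,s)\in\cN$ \emph{admissible} if $\|A\|\le r'$ and $|v(A)s|,|v(A)^\top s|\ge c_0|v|$ for all $v$ of degree less than $T$. We call it \emph{regular} if, in addition, $|(v(A)+v(A)^\top)s|\ge c_0|v|$. From now on, $v$ denotes the top eigenvector of $\Sigma\Theta$, normalized by $v_0=1$, and
\[
\omega=\eps+|t|,\qquad \delta=v(A)b-v(A)^\top c .
\]

\begin{lemma}\label{lem:sharp}
At a global minimum within $o(1)$ of an admissible point, $\lambda$ is simple, the other eigenvalues of $\Sigma\Theta$ lie in $[1/C,2-1/C]$, and
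\begin{enumerate}
\item[(a)] $4|t|^2-o(\omega^2)\le\lambda-2\le C\omega^2$;
\item[(b)] $\lambda-2\ge2\eps^2(F-o(1))$;
\item[(c)] $\lambda-2=2\eps^2F+O(\omega|\delta|)+o(\omega^2)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sharp}. Once the imbalance $\delta$ is negligible, the network can become flatter only by lowering $F$, and it can lower $F$ only by changing its response beyond the horizon. For the single-lag profile $u=e_L$, we have $F\ge1/S_{LL}$. Hence,
\begin{equation}\label{force}
F\le\psi_L(r):=\frac{1}{T/(T-L)+r^{2L}}\qquad\Longrightarrow\qquad m_{2L}\le-r^{2L}.
\end{equation}
Flatness thus demands an echo at lag $2L$. It does not say how the echo is produced, or whether it repeats. That is determined by the dynamics.

\section{Beyond Training Horizon}

Throughout this section, the data have weak memory, and all conclusions hold with probability tending to one. We begin with small learning rates.

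\begin{theorem}\label{thm:small}
Let $\eta=h\eta_c$ for a fixed $h\in(0,1)$. For every profile, under (O) or (U), GD converges to a global minimum, and $W_1$ changes by $o(1)$ in Frobenius norm. In particular, $\rco$ is bounded away from one. For the source \eqref{source}, the limit satisfies $\sup_k\mathcal E_k=o(\kappa^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:small}. The trained network explains a fraction $1-o(1)$ of the predictable variance at every position. Our main result describes the edge of stability.

\begin{theorem}\label{thm:main}
Let $T/2\le L\le T-1$ and $u=e_L$. Fix $r\in(0,\bar r)$, and let
\[
\eta=\eta_c\Big(1-\frac{\eps^2}{T/(T-L)+r^{2L}}+o(\eps^2)\Big).
\]
\begin{enumerate}
\item[(a)] Assume (O) and $g<r$. Assume also that $T=2L$ or that $r<(1+c_T)g$, where $c_T>0$ depends only on $T$. Then GD converges to a global minimum with
\[
\rco=r+o(1).
\]
Moreover, $M_k/\kappa\to(-r^{2L})^{k/2L}$ if $2L$ divides $k$, and $M_k/\kappa\to0$ for every other fixed $k$.
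\item[(b)] Assume (U) and $T=2L$. There is $C=C(T,r)$ such that, if $g<1/C$, then GD converges to a global minimum with $|\rco-r|\le C\sqrt g$.
\end{enumerate}
In both cases, the $2L$ eigenvalues of $W_1$ of largest modulus lie within the stated error of the roots of $z^{2L}=-r^{2L}$.
\end{theorem}

The learning rate is increasing in $r$, so larger learning rates give larger spectral radii. Since $\bar r>1$, the theorem includes unstable limits.

\begin{corollary}\label{cor}
Let $T\ge2$ and $T/2\le L<T$, and consider the source \eqref{source} with $u=e_L$. Use (O) with $g>1/(1+c_T)$. If $T=2L$, one may instead use (O) with any gain, or (U) with a small gain. From the same initialization, GD converges to a global minimum at both of the following learning rates.
\begin{enumerate}
\item[(a)] At $\eta=h\eta_c$ with a fixed $h<1$, the limit satisfies $\sup_k\mathcal E_k=o(\kappa^2)$.
\item[(b)] At the learning rate of Theorem~\ref{thm:main} with a fixed $r>1$ in its range, the limit satisfies $\lim_k\mathcal E_k^{1/k}=\rco^2>1$.
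\end{enumerate}
\end{corollary}

Loops are not special to single-lag profiles. For a general profile, set
\[
F_0=\sum_{k=1}^{T-1}D_ku_k^2,\qquad q=\sum_{k=1}^{T-1}D_kD_{T-k}u_ku_{T-k}.
\]
The condition $q\neq0$ holds for almost every profile, and for every geometric profile $u_k=\alpha^k$ with $\alpha\ne0$.

\begin{theorem}\label{thm:generic}
Let $T\ge2$ and $q\ne0$, and assume (U). There is $C=C(T,u)$ such that the following holds for fixed $0<r<1/C$ and $g\le r^2$. With
\[
\eta=\eta_c\big(1-\eps^2(F_0-|q|r^T)+o(\eps^2)\big),
\]
GD converges to a global minimum with $|\rco-r|\le Cr^{3/2}$. The $T$ eigenvalues of $W_1$ of largest modulus lie within $Cr^{3/2}$ of the roots of $z^T=-\sgn(q)r^T$.
\end{theorem}

These three results are proved in Appendix~\ref{app:main}. Training passes through three phases. First, the input and output weights balance. Next, they rotate to lower $F$, while $A$ barely moves. Finally, $A$ moves until the sharpness falls to $2/\eta$.

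We control the last phase without solving its equations of motion. Let $n$ be the lag of the echo. A lower bound on the slope of $F$ shows that $A$ travels \emph{at most} about $\sqrt n\,(r-\|A_0\|)$ while the echo grows to $r^n$. The inequality of arithmetic and geometric means (AM--GM) shows that $A$ must travel \emph{at least} this far, with near equality only for near rings.

\section{Discussion}

\paragraph{Why the Radius Can Exceed One.}
In a ring of radius $r$, the Hessian eigenvalue associated with lag $k$ is $D_kr^{2k}$ times the top eigenvalue, to leading order. Zero padding makes $D_k$ smaller than one, because long lags occur less often in a finite window. A ring can therefore amplify its state at every step without raising the sharpness, up to the radius $\bar r>1$. At $\bar r$, a second eigenvalue reaches the edge of stability, and our analysis stops.

\paragraph{Flatness and the Path of Training.}
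Hypothesis~1 of \citet{kp} concerns the least sharpness among all minima with a given $\rco$. We neither use nor settle it. In our proof, flatness forces one echo, and the short path taken by GD forces that echo to come from a loop. The loop is what makes it repeat.

\paragraph{Scope.}
Our results are asymptotic and concern scalar tokens with weak memory. They do not cover the strongly correlated data in the experiments of \citet{kp}. For generic profiles, we prove that the radius grows but not that it reaches one. The learning rates in Theorem~\ref{thm:main} form a window of relative width of order $\eps^2$. For these data, that window lies at the very end of the range in which minima are linearly stable, since every global minimum has $\lambda\ge(|b|^2+|c|^2)/(\Sigma^{-1})_{00}\ge2-o(\eps^2)$.

\section{Conclusion}
We proved that the learning rate alone can decide whether a linear RNN generalizes in length. At the edge of stability, GD reduces the sharpness by building a loop whose first return lies outside the training window. We determined the radius of this loop and showed that it can exceed one at every horizon. Extending the analysis to strong memory, where several eigenvalues may reach the edge together, remains open.

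\appendix

\section{Technical Preliminaries}

\subsection{Conventions}

Each derivative of $m_k$, for $k\le2T$, is bounded in terms of its order, $T$, $\|A\|$, $|b|$, and $|c|$. The maps below are built from the $m_k$ by inverting uniformly invertible matrices, selecting an eigenvalue with a uniform gap, and applying the inverse function theorem. Their derivatives are therefore bounded independently of $d$.

Let $(A_0,b_0,c_0)$ denote the initialization; in this notation only, $c_0$ is a vector. Put $\bar g=g$ under (O) and $\bar g=g/\sqrt3$ under (U). We use the standard limits, in probability,
\[
d^{-1}\operatorname{tr}A_0^k\to0\quad(k\ge1),\qquad d^{-1}\operatorname{tr}\big((A_0^j)^\top A_0^k\big)\to\mathbf 1_{j=k}\,\bar g^{2k},
\]
and, under (U), $\|A_0\|\to2\bar g<2g$ \citep{yin}. Quadratic forms in $b_0,c_0$ concentrate around their means. Hence:
\begin{itemize}
\item[(I)] The vectors $A_0^kb_0,A_0^kc_0$ for $k\ge0$ and $(A_0^\top)^kb_0,(A_0^\top)^kc_0$ for $k\ge1$ have pairwise inner products tending to zero, and squared norms tending to $\bar g^{2k}/3$.
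\end{itemize}
By passing to almost surely convergent subsequences, we may treat the data and the initialization as deterministic.

We also use the formula
\begin{equation}\label{gradA}
\nabla_Am_k=\sum_{i+j=k-1}\big((A^\top)^ic\big)(A^jb)^\top .
\end{equation}
It shows that $\nabla_Am_1,\dots,\nabla_Am_{T-1}$ are uniformly linearly independent near admissible points. Consequently, a global minimum near an admissible point is within $O(\omega)$ of $\cN$.

\subsection{Proof of Lemma~\ref{lem:sharp} and the Gradient of the Sharpness}\label{app:sharp}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
For $\deg f<T$, put $\delta_f=f(A)b-f(A)^\top c$. Let $H=(m_{i+j})_{i,j=0}^{T-1}$, and let $J_A$ be the $A$-block of $J$. Expanding the inner products gives
\begin{equation}\label{kernel}
f^\top\Theta\tilde f=\langle\delta_f,\delta_{\tilde f}\rangle+2f^\top H\tilde f+\kappa\langle J_A^\top f,J_A^\top\tilde f\rangle,\qquad J_A^\top e_0=0 .
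\end{equation}
At an admissible point, $\Theta e_0=2e_0$. The other eigenvalues of $D\Theta$ are bounded below by admissibility. By Lemma~\ref{lem:dil}, they are at most $2(r'/\bar r)^2+O(\kappa)$. Perturbing gives the spectral claims, together with $v=e_0+v'$, where $|v'|+|\delta|\lesssim\omega$.

We have $\Sigma^{-1}=D^{-1}+o(\eps)$. Since $\Sigma_{00}=1$, we also have $(\Sigma^{-1})_{00}=1+o(\eps^2)$. By \eqref{kernel}, the rows $k\ge1$ of the equation $\Theta v=\lambda\Sigma^{-1}v$ give $Sv'=\eps u+O(|\delta|)+o(\omega)$, that is,
\begin{equation}\label{vprime}
v'=\eps w+O(|\delta|)+o(\omega).
\end{equation}
The row $k=0$ gives $\lambda=2+2\eps u^\top v'+2\langle t,\delta\rangle+o(\omega^2)$. This proves (c) and the upper bound in (a). Finally, $\lambda$ is the maximum of $f^\top\Theta f/f^\top\Sigma^{-1}f$. The choice $f=e_0$ gives the lower bound in (a). The choice $f=e_0+\eps w$, after dropping the first and third terms in \eqref{kernel}, gives (b).
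\end{proof}

Define
\[
\gamma=\nabla\lambda-J^\top\Theta^{-1}JG\nabla\lambda,\qquad |\gamma|_G^2=\gamma^\top G\gamma\ge\kappa|\gamma|^2 .
\]
Then $G\gamma$ is the gradient of $\lambda$ along the set of minima, in the metric $G^{-1}$. On $\cN$, let $\Pi$ be the projection onto the orthogonal complement of $\nabla_Am_1,\dots,\nabla_Am_{T-1}$, and define the \emph{slope} $\sigma=|\Pi\nabla_AF|$.

\begin{lemma}\label{lem:grad}
In the setting of Lemma~\ref{lem:sharp}, there is a polynomial $\pi$ of degree at most $2T-2$ such that
\begin{equation}\label{gamma}
\gamma=(0,2\delta,-2\delta)+\sum_k\pi_k\nabla m_k+O(\omega|\delta|+\kappa\omega^2),
\end{equation}
and $\pi_k=2\eps^2(w^2)_k+O(\omega|\delta|)+o(\omega^2)$ for $k\ge T$. Moreover:
\begin{enumerate}
\item[(a)] $|t|\lesssim|\delta|+\eps$ and $|\pi|+|\delta|\lesssim|\gamma|+\omega^2$. Near regular points, $|\gamma|$ may be replaced by $|\gamma|_G$.
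\item[(b)] If $\omega\lesssim\eps$, then $|\gamma|\ge2\eps^2(\sigma-o(1))$, where $\sigma$ is evaluated at any point of $\cN$ within $o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\nabla\lambda=\nabla(v^\top\Theta v)/(v^\top\Sigma^{-1}v)$, with $v$ held fixed. Differentiate \eqref{kernel}, using $v^\top Hv=\sum_k(v^2)_km_k$ and $|v'|\lesssim\omega$. Absorb all multiples of $\nabla m_0,\dots,\nabla m_{T-1}$ into $\pi_0,\dots,\pi_{T-1}$. This gives \eqref{gamma}. For $k\ge T$, we have $(v^2)_k=(v'^2)_k$, so \eqref{vprime} gives the formula for $\pi_k$.

The first bound in (a) follows from $\delta=2t+O(|v'|)$ and \eqref{vprime}. For the second, let $\pi'$ be the part of $\pi$ of degree less than $T$. Then $\gamma=(0,2\delta,-2\delta)+J^\top\pi'+O(\omega^2)$. At an admissible point, the $A$-component of the main term controls $\pi_1,\dots,\pi_{T-1}$. The sum of its other two components is $(\pi'(A)+\pi'(A)^\top)s$, which then controls $\pi_0$. Their difference then controls $\delta$. At a regular point, the $A$-component is not needed. These bounds persist at nearby points.

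For (b), we may assume $|\gamma|\lesssim\eps^2$, because $\sigma$ is bounded. Then $|\pi|+|\delta|\lesssim\eps^2$ by (a). Hence, $\gamma_A$ equals $2\eps^2\nabla_AF+o(\eps^2)$ plus a combination of $\nabla_Am_1,\dots,\nabla_Am_{T-1}$. Apply $\Pi$.
\end{proof}

\subsection{Two Steps of Gradient Descent}

Near an admissible point, write $\theta=p+GJ(p)^\top\xi$, where $p$ is a global minimum and $\xi\in\mathbb R^T$. The map $(p,\xi)\mapsto(\theta,\bm(p))$ is a local diffeomorphism, because $\Theta$ is invertible. This holds uniformly in $\kappa$, including $\kappa=0$.

Write $\xi=xv(p)+\xi'$, with $\xi'$ in the span of the other eigenvectors of $\Sigma\Theta$. Let $y$ consist of the last $T-1$ coordinates of $\xi'$. We evaluate $\lambda,\gamma,\omega$ at $p$ and set
\[
\mu=h\lambda-2,\qquad \nu=\omega+|x| .
\]

\begin{lemma}\label{lem:two}
Let $h=1+O(\eps^2)$. There are a smooth function $\hat Y(p)=O(\omega)$ and a constant $C_1\ge1$ with the following property. Suppose $p$ is within $o(1)$ of an admissible point, $\nu=o(1)$, and
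\begin{equation}\label{cone}
|y-x^2\hat Y(p)|\le C_1\nu^2x^2 .
\end{equation}
Then the next iterate satisfies \eqref{cone}, with $p^+=p+O(\nu x^2)$ and $x^+=-x(1+O(\nu))$. After two steps,
\begin{align}
p^{++}-p&=-2x^2G\big[(1+O(\nu))\gamma+O(\nu^3)\big],\label{dp}\\
x^{++}&=x\big[1+2\mu-16x^2+O(\nu)(|\mu|+x^2)\big],\label{dx}\\
\lambda^{++}-\lambda&=-2x^2\big[|\gamma|_G^2+O(\nu|\gamma|_G^2+\nu^3|\gamma|_G+\nu^8)\big].\label{dl}
\end{align}
\end{lemma}
\begin{proof}
Regard GD as a smooth map of $(p,\xi,\kappa,h,\Sigma)$, with target $\bm(p)$. By \eqref{gd}, $p^+-p=GP$, where
\[
P=J(p)^\top\xi-J(p^+)^\top\xi^+-hJ(\theta)^\top\Sigma(\bm(\theta)-\bm(p)).
\]
Linearization gives $\xi^+=(I-h\Sigma\Theta)\xi+O(|\xi|^2)$ and $P=O(|\xi|^2)$. For $\xi=xv$, the quadratic part of $P$ is a vector in the range of $J^\top$ plus
\[
-h\lambda x^2\,\nabla^2(v^\top\bm)\,GJ^\top v=-ax^2\nabla\lambda,\qquad a=\tfrac12h\lambda\,v^\top\Sigma^{-1}v=1+O(\nu).
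\]
Since $\bm(p^+)=\bm(p)$, this quadratic part is annihilated by $JG$. It therefore equals $-ax^2\gamma$.

If $p=(A,s)\in\cN$, $\Sigma=D$, and $y=0$, then $\theta=(A,(1+x)s,(1+x)s)$. This line is invariant under GD. On it,
\[
P=0,\qquad y^+=0,\qquad x^+=(1-2h)x-3hx^2-hx^3 .
\]
Our actual $(p,\Sigma)$ is within $O(\omega)$ of this situation. Taylor's theorem thus gives
\begin{align*}
y^+&=By+x^2Y+O(\omega|x|^3+|y||\xi|),\\
P&=-ax^2\gamma+x^3P_3+xP_1y+O(\omega x^4+x^2|y|+|y|^2),\\
x^+&=-(1+\mu)x-Qx^2-x^3+O(\omega|x|^3+|y||\xi|).
\end{align*}
The coefficients are smooth functions of $p$, and $Y,\gamma,P_3,Q-3$ are all $O(\omega)$. In the norm $(\sum_ky_k^2/D_k)^{1/2}$, which we use for $y$, Lemma~\ref{lem:sharp} gives $\|B\|\le1-1/C$.

Set $\hat Y=(I-B)^{-1}Y$ and $\tilde y=y-x^2\hat Y$. Once $C_1\nu\le1$, condition \eqref{cone} gives $|y|\lesssim\nu x^2$, with a constant independent of $C_1$. The one-step bounds on $p^+$ and $x^+$ follow. So does $\tilde y^+=B\tilde y+O(\nu^2x^2)$. Since $\nu^+x^+=-\nu x(1+O(\nu))$, condition \eqref{cone} is preserved when $C_1$ is large.

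Under \eqref{cone}, we have $P=-ax^2\gamma+x^3\hat P+O(\nu^3x^2)$, where $\hat P=P_3+P_1\hat Y=O(\nu)$. The cubic terms of two consecutive steps cancel up to $O(\nu^3x^2)$, which proves \eqref{dp}. Composing the formula for $x^+$ with itself gives
\[
x^{++}=(1+\mu)^2x-\mu(1+\mu)Qx^2+(2-2Q^2)x^3+O(\nu|x|^3).
\]
Since $\mu=O(\nu^2)$, this is \eqref{dx}. Finally, $\bm(p^{++})=\bm(p)$ implies
\[
\lambda^{++}-\lambda=\langle\gamma,p^{++}-p\rangle+O(|p^{++}-p|^2).
\]
Substituting \eqref{dp} proves \eqref{dl}.
\end{proof}

\subsection{The First Iterations}

For $h_0\in(0,1]$, define $\alpha_0=\alpha_0'=6^{-1/2}$ and
\[
\phi_i=1-\alpha_i^2+\alpha_i'^2,\qquad \alpha_{i+1}=(1+h_0\phi_i)\alpha_i,\qquad \alpha'_{i+1}=(1-h_0\phi_i)\alpha'_i .
\]

\begin{lemma}\label{lem:first}
Let $h\to h_0$. For each fixed $i$, the $i$th iterate of GD has
\[
A=A_0+o(1),\qquad s=\sqrt6\,\alpha_is_0+o(1),\qquad t=\sqrt6\,\alpha_i't_0+o(1).
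\]
Moreover, $\phi_i\to0$. If $h_0<1$, then $\Xi=\lim(\alpha_i^2+\alpha_i'^2)$ lies in $[1,1/h_0)$. If $h_0=1$, then $\alpha_i'=0$ and $\phi_i\ne0$ for all $i\ge1$.
\end{lemma}
\begin{proof}
The first claim follows by induction from \eqref{gd} and (I), since the residual is $-\phi_ie_0+o(1)$.

The region $6^{-1/2}\le\alpha\le1.2$, $0\le\alpha\alpha'\le1/6$ is invariant. Indeed, $\alpha\alpha'$ is multiplied by $1-h_0^2\phi^2\in[0,1]$. Also, the next value of $\alpha$ is a convex combination of $\alpha$ and $\alpha(2-\alpha^2)+\alpha\alpha'^2\in[0.67,1.16]$.

If $\sum\phi_i^2<\infty$, then $\phi_i\to0$. Otherwise $\alpha_i'\to0$. In that case, eventually $\phi_i\in[-0.44,0.9]$, and
\[
\phi_{i+1}=\phi_i\varpi(\phi_i)+o(1),\qquad \varpi(\phi)=1-h_0(1-\phi)(2+h_0\phi)\in[-(1-\phi-\phi^2),1).
\]
Let $V(\phi)=\phi$ for $\phi\ge0$ and $V(\phi)=|\phi|/(1-|\phi|)$ for $\phi<0$. The bounds on $\varpi$ give $V(\phi\varpi(\phi))<V(\phi)$ for $\phi\ne0$. By compactness, $\phi_i\to0$ again.

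Next, $\Xi^2=1+4\lim(\alpha_i\alpha_i')^2\le1+(1-h_0^2)^2/9$, which is less than $h_0^{-2}$ if $h_0<1$. If $h_0=1$, then $\alpha_1'=0$ and $\phi_1=1/3$. Thereafter $V(\phi_i)\le1/3$, so $|\phi_i|\le1/3$ and $\varpi(\phi_i)\ne0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Apply Lemma~\ref{lem:first} with $i\to\infty$ sufficiently slowly. By (I), the $i$th iterate has residual $\bm-\bm^*=o(1)$ and $\Theta=2\Xi\diag(\bar g^{2k})+o(1)$. Since $h\Xi<1$, the matrix $I-h\Theta\Sigma$ is a uniform contraction in the norm induced by $\Sigma$, throughout a ball of fixed radius around this iterate.

A step of GD multiplies the residual by this matrix, up to a quadratic error. It moves $\theta$ by at most a constant times the residual. The residual therefore decays geometrically, and $\theta$ converges after moving a further $o(1)$.

At the limit, $\|A\|\le\|A_0\|+o(1)$ is bounded away from one. By (I), $m_k\to0$ for each fixed $k\ge1$. Hence, $\sum_{k\ge1}m_k^2\to0$, and \eqref{risk} completes the proof.\qed

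\section{Geometry of the Potential}

Put $g_0=\|A_0\|$. Unless stated otherwise, the constants in the next three lemmas do not depend on $A_0$ or $r$.

\begin{lemma}\label{lem:rigid}
Let $(A,s)\in\cN$, $r>0$, and $0\le\Delta\le r/C$. Suppose that
\[
|m_n|\ge r^n,\qquad |A-A_0|\le\sqrt n\,(r-g_0+\Delta),
\]
and that one of the following holds:
\begin{enumerate}
\item[(i)] $n=T$;
\item[(ii)] $T\le n\le2T-2$, $A_0/g_0$ is orthogonal, and $r\le(1+c_T)g_0$.
\end{enumerate}
Then $|m_n|\le(r+\Delta)^n$. Moreover, $(A,s)$ is a $C\sqrt{\Delta/r}$-ring of length $n$, radius $r$, sign $\sgn m_n$, and background at most $g_0$. The constants $C$ and $c_T$ depend only on $T$.
\end{lemma}
\begin{proof}
By scaling, assume $r=1$. Put $\varsigma=\sgn m_n$ and $f_n=\varsigma s$.

In case (i), the Hankel matrix $H$ has $|\det H|=|m_T|^{T-1}\ne0$. Thus $s,\dots,A^{T-1}s$ are independent. Let $f_0,\dots,f_{n-1}$ be their Gram--Schmidt basis, and note that $s^\top Af_k=0$ for $k\le T-2$. In case (ii), let $f_k=A^ks/|A^ks|$ for $k<n$.

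In both cases, the numbers $\langle f_{k+1},Af_k\rangle$, $0\le k<n$, are positive, and their product is $|m_n|$. With $R=\sum_{k<n}f_{k+1}f_k^\top$, AM--GM gives
\begin{equation}\label{amgm}
\langle R,A\rangle\ge n|m_n|^{1/n}\ge n .
\end{equation}
Define $\beta^2=ng_0-\langle R,A_0\rangle\ge0$. Since $\|A_0\|=g_0$, expanding the squares gives
\begin{equation}\label{almost}
\sum_k|A_0f_k-g_0f_{k+1}|^2\le2g_0\beta^2,\qquad \sum_k|A_0^\top f_{k+1}-g_0f_k|^2\le2g_0\beta^2 .
\end{equation}

In case (i), $|R|^2=n$. In case (ii), extend the sequence by $f_{k+n}=\varsigma f_k$. By \eqref{almost} and the orthogonality of $A_0/g_0$, shifting both indices changes $\langle f_i,f_j\rangle$ by $O(\beta)$. So each off-diagonal inner product is $\pm\langle f_0,f_k\rangle+O(\beta)$ for some $1\le k\le n/2<T$. These $\langle f_0,f_k\rangle$ vanish on $\cN$. Therefore,
\[
|R|^2=\sum_{i,j}\langle f_i,f_j\rangle\langle f_{i+1},f_{j+1}\rangle=n+O(\beta^2).
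\]

Let $X=A-A_0$. By Cauchy--Schwarz,
\[
\langle R,A\rangle\le ng_0-\beta^2+|R||X|\le n(1+\Delta)-\beta^2+C\beta^2(1-g_0+\Delta).
\]
The last term is absent in case (i). In case (ii), it is at most $\beta^2/2$ when $c_T$ and $\Delta$ are small. Comparing with \eqref{amgm} yields $|m_n|^{1/n}\le1+\Delta$ and $\beta^2\le2n\Delta$.

If $g_0\le1$, then $\langle R,X\rangle\ge n(1-g_0)$, so
\[
|X-(1-g_0)R|^2\le n(1-g_0+\Delta)^2-n(1-g_0)^2+C\beta^2\lesssim\Delta .
\]
If $g_0>1$, the same bound holds because $|X|$ and $g_0-1$ are $O(\Delta)$. In case (ii), we now orthonormalize the $f_k$, which changes them by $O(\beta)$. By \eqref{almost}, $A_0=g_0R+A'+O(\beta)$, where $A'$ is the compression of $A_0$ to the complement of the $f_k$. Thus $A=R+A'+O(\sqrt\Delta)$.
\end{proof}

\begin{lemma}\label{lem:det}
On $\cN$, we have $|\Pi\nabla_Am_T|\ge\sqrt T\,|m_T|^{(T-1)/T}$. If $\|A\|\le r'$ and $|m_T|$ is bounded below, then $(A,s)$ is admissible for a suitable admissibility constant.
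\end{lemma}
\begin{proof}
Let $\mathcal C$ have columns $A^js$, and let $\mathcal O$ have rows $s^\top A^i$, for $0\le i,j<T$. By \eqref{gradA}, $\Pi\nabla_Am_T=\mathcal O^\top K\mathcal C^\top$, where $K$ is a Hankel matrix with ones on its antidiagonal and zeros below it. Thus $|\det K|=1$. The product of the $T$ largest singular values of $\Pi\nabla_Am_T$ is therefore
\[
\det(\mathcal O\mathcal O^\top)^{1/2}\det(\mathcal C^\top\mathcal C)^{1/2}\ge|\det(\mathcal O\mathcal C)|=|\det H|=|m_T|^{T-1}.
\]
AM--GM gives the first claim. The second holds because $H=\mathcal O\mathcal C$ has a bounded inverse.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $(A,s)\in\cN$ with $\|A\|\le r'$.
\begin{enumerate}
\item[(a)] Let $q\ne0$. Let $\psi(r)=F_0-|q|r^T$, or let $\psi=\psi_L$ if $u=e_L$ and $T=2L$. Suppose $F\le\psi(r)$ and $\|A\|\le C_2r$, with $r$ small in terms of $C_2$. Then, with $C=C(T,u,C_2)$,
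\[
-\sgn(q)m_T\ge(1-Cr)r^T,\qquad \sigma\ge(1-Cr)|\psi'(r)|/\sqrt T .
\]
\item[(b)] Let $u=e_L$, $n=2L$, and $F\le\psi_L(r)$, so that $m_n\le-r^n$ by \eqref{force}. Under the other hypotheses of Lemma~\ref{lem:rigid},
\[
\sigma\ge(1-C\Delta)|\psi_L'(r)|/\sqrt n .
\]
Here $C$ depends on $T$ and $r'$, and in case (ii) also on $g_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Expanding $S^{-1}$ gives
\begin{equation}\label{expand}
F=F_0+qm_T+O(\|A\|^{T+1}),\qquad \Pi\nabla_AF=q\,\Pi\nabla_Am_T+O(\|A\|^T).
\end{equation}
Both choices of $\psi$ satisfy $\psi=F_0-|q|r^T+O(r^{T+1})$ and $\psi'=-T|q|r^{T-1}+O(r^T)$. The claims now follow from Lemma~\ref{lem:det}.

(b) The pair is a $\beta$-ring with $\beta^2\lesssim\Delta/r$. At the exact ring, $m_k=0$ for $0<k<2n$, $k\ne n$, and
\[
\nabla_Am_k=r^{k-1}\sum_{i+j=k-1}f_{-i}f_j^\top,\qquad f_{k+n}=-f_k .
\]
These matrices are nonzero for $1\le k\le n$, and they are orthogonal when their indices differ modulo $n$. Put $\Gamma=\Pi\nabla_Am_n$ at $(A,s)$. By Lipschitz continuity, for $1\le k\le2T-2$ with $k\ne n$,
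\begin{equation}\label{small}
m_k=O(\beta r^k),\qquad \langle\Gamma,\nabla_Am_k\rangle=O(\beta r^{k-1})|\Gamma| .
\end{equation}

We claim that $|\Gamma|\ge\sqrt n\,r^{n-1}(1-C\Delta)$. In case (i), this is Lemma~\ref{lem:det}. In case (ii), $r$ is comparable to $g_0$, and $|\Gamma|^2\ge|\nabla_Am_n|^2-C\beta^2$. When we expand $|\nabla_Am_n|^2$ using \eqref{gradA}, each cross term is a product of two factors of size $O(\beta)$. The diagonal terms are $|(A^\top)^is|^2|A^{n-1-i}s|^2$. Their product is at least $|m_n|^{2(n-1)}$, because $|(A^\top)^is|\,|A^{n-i}s|\ge|m_n|$ for $0<i<n$. AM--GM proves the claim.

Write $Se_L=\psi_0^{-1}e_L+z$, where $z\perp e_L$ and $\psi_0=(1/D_L-m_n)^{-1}$. Then $|z|\lesssim\beta r^T$ by \eqref{small}, and $\psi_0\ge\psi_L(r+\Delta)$ by Lemma~\ref{lem:rigid}. We have
\[
w=\psi_0(e_L-S^{-1}z),\qquad w_L=\psi_0+\psi_0^2z^\top S^{-1}z .
\]
Thus $(w^2)_n=\psi_0^2+O(|z|^2)$, and the other coefficients of $w^2$ are $O(|z|)$. Since $\Gamma$ is orthogonal to $\nabla_Am_k$ for $k<T$, \eqref{small} gives
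\[
\sigma\ge\frac{\langle\nabla_AF,\Gamma\rangle}{|\Gamma|}\ge\psi_0^2|\Gamma|-C\beta^2r^{2T-1}\ge(1-C\Delta)\,\psi_L(r)^2\sqrt n\,r^{n-1}.
\]
Finally, $|\psi_L'(r)|=n\,\psi_L(r)^2r^{n-1}$.
\end{proof}

The last lemma describes the motion of $s$ while $A$ is frozen. Let $\cN_0=\{s:(A_0,s)\in\cN\}$. By (I), the vector $\hat s=s_0/|s_0|$ is within $o(1)$ of a regular point of $\cN_0$. Let $s(\tau)$ be the gradient flow of $F(A_0,\cdot)$ on $\cN_0$ from that point. Part (a) below uses the correspondence between gradient flow on square roots and entropic mirror descent \citep{amid}.

\begin{lemma}\label{lem:flow}
In each case below, there is $\tau_0$, independent of $d$, such that the flow is uniformly regular on $[0,\tau_0+1]$ and satisfies the stated bound at time $\tau_0$.
\begin{enumerate}
\item[(a)] Under (O), with $u=e_L$, $T/2\le L<T$, and fixed $\zeta\in(0,g)$: $F\le\psi_L(g-\zeta)$.
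\item[(b)] Under (U), with $q\ne0$ and $g$ small: $F\le F_0-g^T/C$, where $C=C(T,u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The flow is $\dot s=-(\pi(A_0)+\pi(A_0)^\top)s$. Here $\pi_k=\partial F/\partial m_k$ for $k\ge T$, and the lower coefficients are Lagrange multipliers. Let $\chi_\tau$ be the spectral measure of $O$ at $s(\tau)$, so that $m_k=g^k\int\re z^k\,d\chi_\tau$. Then
\[
\chi_\tau=e^{f_\tau}\chi_0,\qquad f_\tau(z)=-4\int_0^\tau\re\pi(gz)\,d\tau' ,
\]
and $f_\tau$ is a trigonometric polynomial of degree at most $2T-2$. Conservation of mass gives $\sum_k\pi_km_k(\chi_\tau)=0$. Let $\chi$ be a measure with the same $m_0,\dots,m_{T-1}$ and with $S\succ0$. By convexity of $F$,
\begin{equation}\label{mirror}
\frac{d}{d\tau}\int f_\tau\,d\chi=4\sum_{k\ge T}\pi_k\big(m_k(\chi_\tau)-m_k(\chi)\big)\ge4\big(F(\chi_\tau)-F(\chi)\big).
\end{equation}
Taking $\chi=\chi_0$ gives $\int f_\tau\,d\chi_0\ge-C\tau$. Since $\int e^{f_\tau}d\chi_0=1$, we obtain $\int|f_\tau|\,d\chi_0\le2+C\tau$. By (I), $\chi_0$ converges weakly to the uniform measure. Hence, $\|f_\tau\|_\infty\lesssim1+\tau$. The flow is therefore uniformly regular on every bounded time interval.

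Now fix $\varrho\in(0,1)$, and let $\chi$ have density $\varphi=\re\frac{1-\varrho z^{2L}}{1+\varrho z^{2L}}$ with respect to the uniform measure. Among $m_1(\chi),\dots,m_{2T-2}(\chi)$, the only nonzero term is $m_{2L}=-\varrho g^{2L}$. Thus $F(\chi)=\psi_L(\varrho^{1/2L}g)$. Also,
\[
\int f_\tau\,d\chi=\int f_\tau\varphi\,d\chi_0+o(1)\le\|\varphi\|_\infty+o(1).
\]
Since $F$ decreases along the flow, integrating \eqref{mirror} gives $F(\chi_\tau)\le F(\chi)+(\|\varphi\|_\infty+1)/(4\tau)$. Take $\varrho$ close to one, and then $\tau_0$ large.

(b) By (I), each of the three families
\[
g^{-k}A_0^ks,\qquad g^{-k}(A_0^\top)^ks,\qquad g^{-k}\big(A_0^k+(A_0^\top)^k\big)s\qquad(0\le k\le T)
\]
is uniformly independent at $s=\hat s$. Since $\|A_0\|\le2g$, this persists in a ball whose radius depends only on $T$. In this ball, the points of $\cN_0$ are regular. The expansion of $F$ in \eqref{expand} also holds after differentiation in $s$, so the speed of the flow is of order exactly $g^T$. Take $\tau_0$ to be a small multiple of $g^{-T}$. The flow stays in the ball, and $F$ decreases from $F_0+o(1)$ by at least $g^T/C$.
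\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:generic} and Corollary~\ref{cor}}\label{app:main}

Write $r_*$ for the radius in the theorem. For Theorem~\ref{thm:main}, let $\psi=\psi_L$ and $n=2L$. For Theorem~\ref{thm:generic}, let $\psi(r)=F_0-|q|r^T$ and $n=T$. Define the \emph{energy} $E=(\lambda-2)/(2\eps^2)$. Since $h=1-\eps^2\psi(r_*)+o(\eps^2)$,
\begin{equation}\label{mu}
\mu=2\eps^2\big(hE-\psi(r_*)+o(1)\big).
\end{equation}
Fix a tolerance $\zeta>0$. It is arbitrarily small in Theorem~\ref{thm:main}(a). It equals $g$ in Theorem~\ref{thm:main}(b) and $r_*^2$ in Theorem~\ref{thm:generic}. The admissibility constants, and hence the constants in Lemmas~\ref{lem:sharp}, \ref{lem:grad}, and~\ref{lem:two}, may depend on $g$, $r_*$, and $\zeta$. They affect the conclusions only through $o(1)$ terms. Sums below run over double steps of GD.

\paragraph{Step 1: Balancing.}
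By Lemma~\ref{lem:first}, each fixed iterate $i\ge1$ equals $(A_0,(1+\bar x_i)\hat s,(1+\bar x_i)\hat s)+o(1)$, where $0\ne\bar x_i\to0$. Let $i\to\infty$ so slowly that this error, the distance from $\hat s$ to $\cN_0$, and $\eps$ are all $o(\bar x_i^4)$. Then $x=\bar x_i(1+o(1))$, while $y$ and $\omega$ are $o(x^4)$. Thus \eqref{cone} holds. By Lemma~\ref{lem:two}, it continues to hold, with $x\ne0$, as long as $p$ stays near admissible points and $\nu=o(1)$.

The oscillation cannot die out while $A=A_0+o(1)$. Indeed, Lemma~\ref{lem:sharp}(b) gives $E\ge\psi_L(g)-o(1)$ under (O), by \eqref{force}. Under (U), it gives $E\ge F_0-Cg^T$, by \eqref{expand}. In both cases, \eqref{mu} gives $\mu\gtrsim\eps^2$. By \eqref{dx}, $x$ cannot tend to zero. Therefore,
\begin{equation}\label{alive}
\text{if GD stayed in this region forever, we would have }\textstyle\sum x^2=\infty .
\end{equation}

Let $Z=C_3(\lambda-2)+x^2+\eps^2$. By Lemma~\ref{lem:sharp}(a), $Z$ is comparable to $\nu^2$. Near the regular point $\hat s$, Lemma~\ref{lem:grad}(a) gives $|\gamma|_G^2\ge\omega^2/C-C\eps^2$. Equation \eqref{dx} gives $(x^{++})^2-x^2\le x^2(C\omega^2-30x^2)$. Combining these with \eqref{dl}, and taking $C_3$ large, we obtain
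\[
Z^{++}-Z\le-x^2(Z/C-C\eps^2).
\]
While $Z$ exceeds a large multiple of $\eps^2$, the quantity $\sqrt Z$ drops by at least $x^2\sqrt Z/C$ per double step, and $p$ moves by at most $Cx^2\sqrt Z$. So $p$ moves by $o(1)$ in total. By \eqref{alive}, we reach $\nu\lesssim\eps$ in finitely many steps.

The bound $\nu\lesssim\eps$ persists as long as $E$ stays bounded. Indeed, Lemma~\ref{lem:sharp}(a) then bounds $|t|$, and \eqref{dx} decreases $|x|$ whenever $x^2>|\mu|$.

\paragraph{Step 2: Motion of the Input and Output Weights.}
Restart time with the clock $\tau=2\eps^2\sum x^2$, and take $\tau_0$ from Lemma~\ref{lem:flow}. Consider the steps with $\tau\le\tau_0+1$, for as long as $p$ stays close to the flow in that lemma. By \eqref{dl},
\[
\lambda^{++}-\lambda\le-x^2(|\gamma|_G^2-C\eps^6).
\]
Hence, $E$ stays bounded. Summing, and then using Cauchy--Schwarz, gives
\begin{equation}\label{sums}
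\sum x^2|\gamma|_G^2\lesssim\eps^2,\qquad \sum x^2(|\gamma|_G+\eps^2)\lesssim1 .
\end{equation}
By \eqref{dp}, $A$ moves by $O(\sqrt\kappa)=o(1)$. So $s$ stays within $o(1)$ of its nearest point $\bar s\in\cN_0$.

Average the $b$- and $c$-components of \eqref{dp}, and apply Lemma~\ref{lem:grad}. The two terms $\pm2\delta$ cancel, leaving
\[
s^{++}-s=-2\eps^2x^2\,\nabla_sF(A_0,\bar s)+x^2\mathbf n+o\big(x^2(|\gamma|_G+\eps^2)\big).
\]
Here $\mathbf n$ is normal to $\cN_0$ at $\bar s$, and $|\mathbf n|\lesssim|\gamma|_G+\eps^2$. The derivative of $s\mapsto\bar s$ is the tangent projection up to $o(1)$. Therefore, $\bar s$ follows Euler's scheme for the flow $s(\tau)$, with steps of size $o(1)$. By \eqref{sums}, the errors sum to $o(1)$. Gr\"onwall's inequality gives $\bar s=s(\tau)+o(1)$, so $p$ does stay close to the flow.

By \eqref{alive}, the clock reaches $\tau_0+1$. The steps with $\tau\in[\tau_0,\tau_0+1]$ have $\sum x^2\gtrsim\eps^{-2}$. By \eqref{sums}, one of them has $|\gamma|_G\lesssim\eps^2$. At that step, $|\delta|\lesssim\eps^2$ by Lemma~\ref{lem:grad}(a), so $E=F+o(1)$ by Lemma~\ref{lem:sharp}(c). We index double steps by $j$, starting with $j=0$ at this step.

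\paragraph{Step 3: Motion of the Recurrent Matrix.}
Let $A^{(j)}$ be the recurrent matrix of $p_j$. Let $\hat p_j=(\hat A_j,\hat s_j)\in\cN$ be within $O(\eps)$ of $p_j$, and let $\sigma_j$ be its slope. For a sequence $\iota\to0$, define $r_j$, $\ell_j$, and the \emph{defect} $\Delta_j$ by
\[
\psi(r_j)=E_j+\iota,\qquad \ell_j=\iota+\sum_{i<j}|A^{(i+1)}-A^{(i)}|,\qquad \Delta_j=\max\{0,\ g_0+\ell_j/\sqrt n-r_j\}.
\]
If $\iota$ tends to zero slowly enough, Lemma~\ref{lem:sharp}(b) and Step 2 give
\begin{equation}\label{hyp}
F(\hat p_j)\le\psi(r_j),\qquad |\hat A_j-A_0|\le\ell_j\le\sqrt n\,(r_j-g_0+\Delta_j).
\end{equation}
By Lemma~\ref{lem:flow}, under (O) we start with $g-2\zeta\le r_0\le g+o(1)$ and $\Delta_0\le3\zeta$. Under (U), we start with $g/C\le r_0\le Cg$ and $\Delta_0\le3g$, where $C=C(T,u)$.

Suppose that $\hat p_j$ is admissible and $\sigma_j\gtrsim1$. By Lemma~\ref{lem:grad}(b),
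\begin{equation}\label{lower}
|\gamma|_G\ge\sqrt\kappa\,|\gamma|\ge2\sqrt\kappa\,\eps^2(\sigma_j-o(1)).
\end{equation}
This is much larger than $\eps^3$, because $\eps^2/\kappa\to0$. The error terms in \eqref{dp} and \eqref{dl} are therefore negligible:
\[
E_j-E_{j+1}=(1+o(1))\,\eps^{-2}x^2|\gamma|_G^2,\qquad \ell_{j+1}-\ell_j\le(2+o(1))\sqrt\kappa\,x^2|\gamma|_G .
\]
In particular, $E_j$ decreases, and $r_j$ increases in steps of size $o(1)$. Dividing and using \eqref{lower} gives
\[
E_j-E_{j+1}\ge(\sigma_j-o(1))(\ell_{j+1}-\ell_j).
\]
If $\sigma_j\ge(1-a_j)|\psi'(r_j)|/\sqrt n$ with $0\le a_j\le1/2$, it follows that
\begin{equation}\label{defect}
\Delta_{j+1}\le\Delta_j+(2a_j+o(1))(r_{j+1}-r_j).
\end{equation}
We apply \eqref{defect} inductively, up to the first index with $r_j\ge r_*+\zeta$.

\emph{Theorem~\ref{thm:main}(a).} By \eqref{hyp} and Lemma~\ref{lem:slope}(b), we may take $a_j=C\Delta_j$. Gr\"onwall's inequality gives $\Delta_j\le C\zeta$, with $C$ independent of $\zeta$. For small $\zeta$, Lemma~\ref{lem:rigid} then makes $\hat p_j$ a $C\sqrt\zeta$-ring of length $n\ge T$. Such a point is admissible, and its norm is bounded away from a fixed $r'\in(r_*,\bar r)$. This closes the induction.

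\emph{Theorem~\ref{thm:generic}.} By \eqref{hyp}, $\|\hat A_j\|\le\sqrt T(r_j+\Delta_j)$. Choose $C_2=C_2(T,u)$ so that $\Delta_j\le3g+r_j$ implies $\|\hat A_j\|\le C_2r_j$. This is possible because $r_j\ge g/C$. Lemma~\ref{lem:slope}(a) gives $a_j=Cr_j$, and hence
\[
\Delta_j\le3g+Cr_j^2+o(1).
\]
For small $r_*$, this preserves $\Delta_j\le3g+r_j$. Admissibility follows from Lemma~\ref{lem:det}.

\emph{Theorem~\ref{thm:main}(b).} Use the preceding argument until $r_j$ reaches $\sqrt g$. At that point, $\Delta_j\le Cg$. Then continue as in part (a), using case (i) of Lemma~\ref{lem:rigid}, whose constants do not depend on $g$. We obtain $\Delta_j\le Cg$ throughout. The ratio $\Delta_j/r_j\le C\sqrt g$ stays small, as required.

\paragraph{Step 4: Convergence.}
Suppose first that $r_j<r_*+\zeta$ for all $j$. Then $E_j$ is bounded below, and \eqref{lower} implies $\sum x^2<\infty$. By Lemma~\ref{lem:two}, $p_j$ converges and $(x,y)\to0$. So GD converges to a global minimum. Since $x$ never vanishes, \eqref{dx} forces $\lim\mu\le0$. By \eqref{mu}, $\lim r_j\ge r_*-o(1)$.

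Otherwise, let $j_*$ be the first index with $r_{j_*}\ge r_*+\zeta$. Then $r_{j_*}=r_*+\zeta+o(1)$, and $\mu\le-\eps^2/C$ by \eqref{mu}. As long as $p$ stays within $o(1)$ of $p_{j_*}$, the bound \eqref{lower} holds and $\lambda$ keeps decreasing. By \eqref{dx}, $|x|$ then contracts by a factor $1-\eps^2/C$ per double step. Since $|x|\lesssim\eps$, the remaining sum $\sum x^2$ is $O(1)$. Hence, $p$ moves by only $O(\eps)$, and GD again converges to a global minimum.

In both cases, the limit is within $o(1)$ of some $\hat p_j$ with $|r_j-r_*|\le\zeta+o(1)$.

\paragraph{Step 5: The Limit.}
Apply Lemma~\ref{lem:rigid} to this $\hat p_j$.

In Theorem~\ref{thm:main}(a), the limit is within $C\sqrt\zeta$ of a ring of length $2L$, radius $r_*$, sign $-1$, and background at most $g<r_*$. Since $\zeta$ is arbitrary, Lemma~\ref{lem:spec} gives the claims about the spectrum. The claim about $M_k$ follows by continuity.

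In Theorem~\ref{thm:main}(b), the limit is within $C\sqrt g$ of such a ring, with background at most $2g$. Lemma~\ref{lem:spec} applies again.

In Theorem~\ref{thm:generic}, Lemma~\ref{lem:slope}(a) lets us apply Lemma~\ref{lem:rigid} with radius $(1-Cr_j)r_j$ and defect $O(r_*^2)$. The limit is thus a $C\sqrt{r_*}$-ring of length $T$, radius $r_*$, sign $-\sgn q$, and background at most $2r_*^2$. Lemma~\ref{lem:spec} locates its eigenvalues to within $Cr_*^{3/2}$.

Finally, part (a) of Corollary~\ref{cor} is Theorem~\ref{thm:small}. Part (b) follows from Theorem~\ref{thm:main}, the last claim of Lemma~\ref{lem:spec}, and \eqref{risk}.\qed

\end{document}
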